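# Weak Second-Order Optimality for a Randomized Sequential Linear Quadratic Method, under Constant Rank and without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Constrained Sequential Linear Quadratic (CSLQ) algorithm of Rodriguez and Sideris treats path-constrained optimal control problems through convex linear quadratic subproblems. Its convergence theorem gives only first-order conditions, and the algorithm can converge to a saddle point from an open set of initial guesses. We randomize the weights of the subproblems and occasionally tilt their linear term. Assume that the data are twice continuously differentiable and the cost is bounded below. Then the following holds with probability one, for every initial guess. If the penalty parameter stays bounded, every limit point of the major iterates is a KKT point, and it satisfies the weak second-order necessary condition whenever the active constraint gradients have locally constant rank. If the penalty parameter diverges, the corresponding conditions hold for the constraint violation. Neither strict complementarity nor linear independence is assumed, and no second derivative or direction of negative curvature needs to be computed.**

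## I. Introduction

Shooting methods for nonlinear optimal control are attractive because each step is a Linear Quadratic (LQ) problem with Riccati structure [2]. The CSLQ algorithm of Rodriguez and Sideris [1] admits general path constraints. It keeps its subproblems convex by ignoring the curvature of the dynamics and constraints. Its main result [1, Theorem 2.3] assumes that the penalty parameter is eventually constant and that the linearized constraints are consistent infinitely often. It concludes that limit points along those iterations satisfy the Karush-Kuhn-Tucker (KKT) conditions. Such points may be saddles.

Two approaches to excluding saddles are known. The first uses curvature explicitly. Second-order guarantees for nonlinear constraints are obtained in this way in [3]–[7], through directions of negative curvature or nonconvex models. For linear constraints, the search for such directions can be carried out with gradients alone [8], [9].

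The second approach shows that saddles are unstable for the descent iteration itself. Gradient descent avoids strict saddles from almost every starting point, with a fixed step [10] or with a modified Armijo rule [11]. It also escapes them after a random perturbation [12]. The closest work to ours is that of Davis and Drusvyatskiy [13], who treat a damped prox-linear method; perturbed nonsmooth methods are studied in [14], [15]. These nonsmooth results require an active manifold or a smooth Moreau envelope at the saddle. For nonlinear programs, this structure is obtained from strict complementarity and a regularity condition. Without strict complementarity, the active set of the subproblem may keep changing, and the iteration is not locally smooth.

In this paper, we prove saddle avoidance for a CSLQ method without strict complementarity. The only regularity required at the saddle is the weak constant rank condition of [16], which also covers redundant constraints and equalities written as pairs of inequalities. For twice continuously differentiable data and a cost bounded below, the result holds almost surely from every initial guess. It allows Armijo backtracking from the unit step, non-isolated saddles and an unbounded penalty parameter. To our knowledge, no earlier avoidance theorem for a first-derivative Sequential Quadratic Programming (SQP) method covers nonlinear inequality constraints without strict complementarity.

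The main tool is an estimate on consecutive steps (Lemma 2.3). When changes in the nearly active constraints carry a large weight, the normal part of the step is almost nonexpanding, however the active set switches. The tangential instability then takes over.

Several ingredients are borrowed. Perturbing once and then iterating comes from [12], and working on the null space of the nearly active constraints comes from [3], [8]. Regularization proportional to the penalty parameter is used in [17], [18]. Our penalty test is a steering rule in the spirit of [19], and we do not claim the first-order conclusions as new.

Section II states the algorithm and proves its properties. Section III applies them to a nonholonomic steering problem, for which the limit points are globally optimal.

## II. Problem Formulation and Main Results

Consider the nonlinear optimal control problem

$$\min\ J=\psi(x(N))+\sum_{n=0}^{N-1}L(x(n),u(n),n) \tag{1a}$$

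$$x(n+1)=f(x(n),u(n),n),\qquad x(0)=x_0, \tag{1b}$$

$$\phi(x(n),u(n),n)\le 0,\qquad n\in\mathcal C_{xu}. \tag{1c}$$

Constraints on $x(N)$ are allowed, and an equality is written as two inequalities. Eliminating the states makes $J$ a function of the control sequence $U\in\mathbb R^{n_U}$, where $n_U=Nn_u$. It turns (1c) into scalar constraints $c_i(U)\le0$, $i=1,\dots,m$.

**Standing assumptions.** The functions $f,\phi,\psi,L$ are twice continuously differentiable, and $J(U)$ is bounded below. After adding a constant, $J\ge0$.

Norms are Euclidean, and $\|d\|_H^2=d^THd$. Put $c_0\equiv0$ and define

$$V(U)=\max_{0\le i\le m}c_i(U),\qquad \Phi_t=V+tJ,\quad t\in[0,1]. \tag{2}$$

For $t=1/\rho$, the function $\Phi_t$ is the merit function of [1] divided by the penalty parameter $\rho$. Also $\Phi_0=V$.

Let $\mathcal A(U)=\{i\ge0: c_i(U)=V(U)\}$, and let $\Lambda$ be the unit simplex in $\mathbb R^{m+1}$. We use the following terms.

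- $U^*$ is *stationary* for $\Phi_t$ if some $\lambda\in\Lambda$ supported on $\mathcal A(U^*)$ satisfies
$$t\nabla J(U^*)+\sum_i\lambda_i\nabla c_i(U^*)=0. \tag{3}$$
- The *rank condition* holds at $U^*$ if the family $\{\nabla c_i(U)-\nabla c_l(U): i,l\in\mathcal A(U^*)\}$ has the same rank for all $U$ near $U^*$.
- $T(U^*)$ is the subspace of all $e$ for which $\nabla c_i(U^*)^Te$ takes the same value for every $i\in\mathcal A(U^*)$.
- A stationary point is a *saddle* of $\Phi_t$ if the rank condition holds there and, for some $\lambda$ as in (3), the matrix $t\nabla^2J+\sum_i\lambda_i\nabla^2c_i$ is not positive semidefinite on $T(U^*)$.
- The *error bound* holds at a feasible $U^*$ if there is $\kappa$ such that every $U$ near $U^*$ lies within distance $\kappa V(U)$ of the feasible set.

At a feasible point, $0\in\mathcal A(U^*)$. The rank condition then says that the full family of active gradients has locally constant rank, and $T(U^*)$ is their common null space. For $t>0$, equation (3) is then the KKT condition with multipliers $\mu_i=\lambda_i/t$. The co-states follow from the usual adjoint recursion.

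### A. Formulation of the Randomized CSLQ Algorithm

At a control sequence $U$, let $d=(\bar u(0),\dots,\bar u(N-1))$ be a control variation. Let $\bar x$ solve the linearized dynamics with $\bar x(0)=0$. The increment $\Delta_i=\nabla c_i(U)^Td$ is a linear function of $(\bar x(n),\bar u(n))$ at a single stage, and $\Delta_0=0$.

Let $d^TH_0(U)d$ be a sum of positive semidefinite stage forms in $(\bar x(n),\bar u(n))$ that depend continuously on $U$. The convexified cost Hessians of [1] qualify if the shifts are chosen continuously. The choice $H_0=0$ also qualifies.

Given weights $\omega>0$ and $\Omega\ge0$ and a tilt $p\in\mathbb R^{n_U}$, put

$$\mathcal I=\{i\ge0:\Omega\,(V(U)-c_i(U))\le1\}.$$

The subproblem is

$$
\begin{aligned}
\min_{d,\xi,\eta}\quad & t\Big(\nabla J^Td+\tfrac12d^TH_0d\Big)+\xi+p^Td+\frac\omega2\|d\|^2+\frac\Omega2\sum_{i\in\mathcal I}(\Delta_i-\eta)^2\\
\text{subject to}\quad & c_i(U)+\Delta_i\le\xi,\qquad i=0,\dots,m.
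\end{aligned}\tag{4}
$$

Regard $\xi$ and $\eta$ as constant scalar states with free initial values. Then (4) is a feasible, convex, constrained LQ problem with the stage structure of Case (b) in [1].

Eliminating $\xi$ and $\eta$ gives

$$\min_d\ (t\nabla J+p)^Td+\max_{0\le i\le m}\big(c_i+\nabla c_i^Td\big)+\tfrac12\|d\|_H^2, \tag{5}$$

where

$$H=tH_0+\omega I+\Omega S,\qquad d^TSd=\sum_{i\in\mathcal I}(\Delta_i-\bar\Delta)^2,$$

and $\bar\Delta$ is the mean of the $\Delta_i$ over $\mathcal I$.

Fix $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. A *line search* along the solution $d$ replaces $U$ by $U+\alpha d$, where $\alpha$ is the first of $1,\beta,\beta^2,\dots$ that satisfies

$$\Phi_t(U+\alpha d)+\alpha p^Td\le\Phi_t(U)-\sigma\alpha\|d\|_H^2. \tag{6}$$

Finally, fix $\epsilon_0>0$ and a probability distribution that gives positive mass to every pair

$$(\omega,\Omega)\in\{\epsilon_0,2\epsilon_0,\dots\}\times\{0,1,2,\dots\}.$$

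Nearly all of the mass may lie on $(\epsilon_0,0)$, which gives ordinary elastic CSLQ steps.

**Step 0:** Choose any $U^0$ and any $\rho\ge1$. Set $j=0$.

**Step 1:** Solve (5) at $U^j$ with $t=1/\rho$, $H=I$ and $p=0$. Call the solution $d^\circ$, and let $\xi^\circ=\max_i(c_i+\nabla c_i^Td^\circ)$. If $\xi^\circ>\rho\|d^\circ\|$, double $\rho$. Set $t=t_j=1/\rho$.

**Step 2:** Draw $(\omega,\Omega)$. Draw $v$ uniformly from the $2n_U$ signed coordinate vectors. These draws are independent of each other and of the past. Solve (4) at $U^j$ with $p=0$, obtaining $\hat d$. Set
$$s_j=\begin{cases}\frac\sigma4\|\hat d\|_H,&\hat d\ne0,\\ 2^{-j},&\hat d=0.\end{cases}$$

**Step 3:** Solve (4) at $U=U^j$ with $p=\sqrt\omega\,s_jv$, and perform a line search.

**Step 4:** Solve (4) at the current $U$ with $p=0$. If $\|d\|_H>s_j/(1+\Omega)$, perform a line search and repeat Step 4. Otherwise set $U^{j+1}=U$, increase $j$ by one, and return to Step 1. ∎

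One pass through Steps 1–4 is a *round*, and the $U^j$ are the *major iterates*. The stopping tolerance is omitted because the results are asymptotic.

### B. Properties of the Randomized CSLQ Algorithm

We begin with the optimality conditions of the subproblem.

**Lemma 2.1:** Let $H\succeq\omega I$. Problem (5) has a unique solution $d$. Put $\xi=\max_i(c_i+\nabla c_i^Td)$. There is $\lambda\in\Lambda$, supported on the indices attaining this maximum, such that

$$t\nabla J+p+\sum_i\lambda_i\nabla c_i+Hd=0. \tag{7}$$

Moreover,

$$\xi+(t\nabla J+p)^Td\le V(U)-\|d\|_H^2. \tag{8}$$

If $\hat d$ is the solution for $p=0$, then

$$\|d-\hat d\|_H\le\|p\|/\sqrt\omega. \tag{9}$$

Finally, if $U^*$ is stationary for $\Phi_{t^*}$, then $\|d\|_H\to0$ as $(U,t,p)\to(U^*,t^*,0)$, uniformly over $H\succeq\omega I$.

*Proof:* The objective is strongly convex, and (7) is its optimality condition. Since $\xi=\sum_i\lambda_i(c_i+\nabla c_i^Td)$, multiplying (7) by $d$ gives (8). Monotonicity of the subdifferential gives $\|d-\hat d\|_H^2\le-p^T(d-\hat d)$, and (9) follows.

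For the last claim, let $\lambda^*$ be a multiplier at $U^*$. Inserting $\xi\ge\sum_i\lambda_i^*(c_i+\nabla c_i^Td)$ in (8) yields

$$\|d\|_H^2\le\Big(V-\sum_i\lambda_i^*c_i\Big)+\omega^{-1/2}\Big\|t\nabla J+p+\sum_i\lambda_i^*\nabla c_i\Big\|\,\|d\|_H.$$

The first term and the coefficient of $\|d\|_H$ both tend to zero. ■

The next result shows that the randomization preserves descent. Write $\Phi^j=\Phi_{t_j}(U^j)$.

**Theorem 2.2:** Every line search and every round is finite. Every step decreases $\Phi_t$ by at least $\frac\sigma2\alpha\|d\|_H^2$, except possibly Step 3 when $\hat d=0$. In that case the increase is at most $4^{-j}$. The sequence $\Phi^j$ converges.

*Proof:* Let $\ell>0$ bound the Hessians of all the functions $c_i+tJ$ on the segment $[U,U+d]$. Convexity of the maximum, Taylor's formula and (8) give, for $\alpha\in[0,1]$,

$$\Phi_t(U+\alpha d)+\alpha p^Td\le\Phi_t(U)-\alpha\Big(1-\frac{\alpha\ell}{2\omega}\Big)\|d\|_H^2. \tag{10}$$

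Hence (6) holds whenever $\alpha\le\min\{1,\omega/\ell\}$.

The claimed decrease is immediate when $p=0$. In Step 3 we have $|p^Td|\le s_j\|d\|_H$. If $\hat d\neq0$, then (9) gives $\|d\|_H\ge\frac12\|\hat d\|_H$, so $|p^Td|\le\frac\sigma2\|d\|_H^2$. If $\hat d=0$, then (9) gives $\|d\|_H\le s_j$, so $|p^Td|\le4^{-j}$.

Suppose that a round were infinite, with steps $\alpha_kd_k$. Since $\Phi_t\ge0$, we have $\sum_k\alpha_k\|d_k\|_H^2<\infty$. The norms $\|d_k\|_H$ in Step 4 are bounded away from zero. Thus $\alpha_k\to0$ and $\sum_k\alpha_k\|d_k\|<\infty$. The iterates are therefore bounded, and by (8) so are the $d_k$. Now (10) bounds $\alpha_k$ away from zero, which is a contradiction.

Finally, $J\ge0$ and $t_{j+1}\le t_j$, so $0\le\Phi^{j+1}\le\Phi^j+4^{-j}$. Such a sequence converges. ■

We now study the iteration near a saddle $U^*$ of $\Phi_{t^*}$, where $t^*\in[0,1]$. Let $\lambda^*$ be the multiplier in the definition of a saddle, and write

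$$\mathcal A=\mathcal A(U^*),\qquad W=t^*\nabla^2J(U^*)+\sum_i\lambda_i^*\nabla^2c_i(U^*).$$

Let $\bar c$ be the mean of the $c_i$ over $\mathcal A$. Define $\chi=(c_i-\bar c)_{i\in\mathcal A}$ and $F=\bar c+tJ$, and let $G(U)$ be the Jacobian of $\chi$. Then $\ker G(U^*)=T(U^*)$.

By the rank condition, $G$ has constant rank near $U^*$, so its pseudo-inverse is continuously differentiable there [20]. The same is therefore true of the orthogonal projectors $P(U)$ onto $\ker G(U)$ and $\Pi(U)$ onto the range of $G(U)$.

Let $\ell$ bound the Hessians of all $c_i+tJ$, $t\in[0,1]$, on the unit ball about $U^*$. Fix an admissible weight $\omega\ge\ell$, and put

$$B=tH_0(U)+\omega I,\qquad B_*=t^*H_0(U^*)+\omega I.$$

Choose a basis $E=[e_1\ e_2\ \cdots]$ of $T(U^*)$ such that

$$E^TB_*E=I,\qquad E^TWE=\Theta=\operatorname{diag}(\theta_i),\qquad\theta_1<0.$$

Since $\|W\|\le\ell\le\omega$, we have $|\theta_i|\le1$ for all $i$.

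Define the tangential gradient $g(U,t)=E^TP(U)\nabla F$. The function $tJ+\sum_i\lambda_i^*c_i$ differs from $F$ by a linear combination of the components of $\chi$. It may therefore replace $F$ in this definition. Its gradient vanishes at $(U^*,t^*)$, so

$$\frac{\partial g}{\partial U}(U^*,t^*)=E^TW. \tag{11}$$

The derivative $\partial g/\partial U$ is continuous in $(U,t)$.

For the solution $d$ of (4) at $U$, put

$$z=G(U)d,\qquad\zeta=\sqrt\Omega\,\|z\|,\qquad D=\|d\|_H.$$

A superscript $+$ denotes the same quantities at $U^+=U+d$, computed with the same $t,\omega,\Omega$ and with zero tilt. Below, $C$ denotes constants that may depend on the problem, the saddle, $\sigma$ and $\omega$. They never depend on $\Omega$ or on the numbers $\varepsilon$ and $r$ introduced next.

**Lemma 2.3:** For every sufficiently small $\varepsilon>0$, and every $\Omega$ sufficiently large depending on $\varepsilon$, there is $r>0$ with the following property. If $\|U-U^*\|$, $|t-t^*|$ and $\|p\|$ are at most $r$, then (6) accepts $\alpha=1$, and

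$$C^{-1}D^+\le\|g^+\|+\zeta^+\le CD^+,\qquad D^+\le C(D+\|p\|), \tag{12}$$

$$\big\|g^+-g+\Theta(g+E^Tp)\big\|\le\varepsilon(D+\|p\|), \tag{13}$$

$$\zeta^+\le\zeta+\varepsilon(D+\|p\|). \tag{14}$$

*Proof:* Write $o(1)$ for quantities that tend to zero as $r\to0$ with $\Omega$ fixed. Write $\tau$ for any bound of the form $C\Omega^{-1/2}+o(1)$. We can make $\tau$ arbitrarily small by choosing first $\Omega$ and then $r$.

By Lemma 2.1, $D$ and $D^+$ are $o(1)$. The unit step is accepted by (10). For large $\Omega$ and small $r$, we have $\mathcal I=\mathcal A$ at both $U$ and $U^+$, so $S=G^TG$ at both points. Since the steps are small, the multipliers in (7) are supported on $\mathcal A$. Thus (7) becomes

$$\nabla F+p+G^T(\lambda+\Omega z)+Bd=0, \tag{15}$$

where $\lambda$ is a subgradient of the maximum function at $\chi+z$. Also $D^2=d^TBd+\zeta^2$, so $D$ is comparable to $\|d\|+\zeta$, with constants independent of $\Omega$.

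*Tangential part.* Put $y=E^TB_*d$. Multiply (15) by $E^TP(U)$, which annihilates $G^T$ and equals $E^T+o(1)$. This gives

$$\|y+g+E^Tp\|\le o(1)(D+\|p\|). \tag{16}$$

The vector $d-Ey$ lies in the $B_*$-orthogonal complement of $T(U^*)$, on which $G(U^*)$ is injective. Hence

$$\|d-Ey\|\le C\|G(U^*)d\|\le C\|z\|+o(1)\|d\|\le\tau D. \tag{17}$$

Applied at $U^+$ with zero tilt, (16) and (17) give the two-sided bound in (12).

By (11) and (17), $\|g^+-g-\Theta y\|\le\tau D$. Together with (16), this proves (13). These estimates also give

$$\|g\|+\|g^+\|\le C(D+\|p\|). \tag{18}$$

*Normal part.* Put $R=D+D^++\|p\|$ and $\delta\lambda=\lambda^+-\lambda$, so that $\|\delta\lambda\|\le2$. Subtracting (15) from its counterpart at $U^+$ gives

$$
\begin{aligned}
(G^+)^T\big(\delta\lambda+\Omega(z^+-z)\big)={}&\nabla F-\nabla F^++p+Bd-B^+d^+\\
&-(G^+-G)^T(\lambda+\Omega z).
\end{aligned}
$$

Since $\Omega\|z\|=o(1)$, the right side has norm at most $CR$. The pseudo-inverse of $G^+$ is bounded, so

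$$\big\|\Pi^+\big(\delta\lambda+\Omega(z^+-z)\big)\big\|\le CR. \tag{19}$$

In particular, $\Pi^+\delta\lambda=o(1)$.

Let $q=\chi^+-\chi-z$ be the linearization error. Then $\|q\|\le C\|d\|^2$. The rank condition forces $q$ to lie almost in the range of $G^+$. Indeed, for $s\in[0,1]$,

$$(I-\Pi^+)G(U+sd)d=\big(\Pi(U+sd)-\Pi^+\big)G(U+sd)d,$$

and the right side has norm at most $C\|d\|(\|z\|+\|d\|^2)$. Integrating over $s$ and subtracting the value at $s=0$ yields $\|(I-\Pi^+)q\|\le\tau R^2$. Therefore

$$\delta\lambda^Tq\le\|\Pi^+\delta\lambda\|\,\|q\|+2\|(I-\Pi^+)q\|\le\tau R^2. \tag{20}$$

Monotonicity of the subdifferential of the maximum gives

$$0\le\delta\lambda^T(\chi^++z^+-\chi-z)=\delta\lambda^T(z^++q).$$

This inequality holds whatever the two active sets are. Now take the inner product of the vector in (19) with $z^+=\Pi^+z^+$, and use (20):

$$\Omega(z^+-z)^Tz^+\le CR\|z^+\|+\delta\lambda^Tq\le\tau R^2.$$

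Thus $(\zeta^+)^2\le\zeta\zeta^++\tau R^2$, and so

$$\zeta^+\le\zeta+\sqrt\tau\,R. \tag{21}$$

The two-sided bound in (12), together with (18) and (21), gives

$$D^+\le C(D+\|p\|)+C\sqrt\tau\,D^+.$$

For small $\tau$, this proves the last inequality in (12). Substituting that inequality in (21) proves (14). ■

Call a pair $(U^*,t^*)\in\mathbb R^{n_U}\times[0,1]$ *bad* if $U^*$ is either nonstationary for $\Phi_{t^*}$ or a saddle of $\Phi_{t^*}$. A round that starts near a bad pair makes definite progress with positive probability.

**Lemma 2.4:** Every bad pair has a neighborhood $\mathcal O$ and numbers $\delta,\pi_0>0$ and $j_0$ with the following property. If $j\ge j_0$ and $(U^j,t_j)\in\mathcal O$, then, conditionally on the earlier rounds, the inequality

$$\Phi^{j+1}\le\Phi^j-\delta+4^{-j} \tag{22}$$

has probability at least $\pi_0$.

*Proof:* Suppose first that $U^*$ is nonstationary, and consider the draw $(\epsilon_0,0)$. For this draw, $H$ is bounded near $(U^*,t^*)$. The norm $\|\hat d\|_H$ is bounded away from zero there, since otherwise a limit of (7) would give (3). The tilted step is bounded and satisfies $\|d\|_H\ge\frac12\|\hat d\|_H$. By (10), its step length $\alpha$ is bounded away from zero. Theorem 2.2 now gives (22).

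Suppose next that $U^*$ is a saddle. Take $\omega$ as above. We will fix $\varepsilon$, then $\Omega$, and then the radius $r$ from Lemma 2.3. By Lemma 2.1, we can afterwards choose $\mathcal O$ and $j_0$ so that Lemma 2.3 applies to Step 3 and the resulting point lies within $r/2$ of $U^*$.

Consider the event that $(\omega,\Omega)$ is drawn and that

$$|e_1^Tv|\ge\|e_1\|/\sqrt{n_U},\qquad(e_1^Tv)\,g_1(U^j,t_j)\ge0.$$

At least one signed coordinate vector has these properties. The event therefore has conditional probability at least

$$\pi_0=\Pr(\omega,\Omega)/(2n_U).$$

Let $U_1,U_2,\dots$ be the iterates of this round after the tilted step. At $U_k$, let $b_k$ be the norm of the components of $g$ with $\theta_i<0$. Let $h_k$ be $\zeta$ plus the norm of the remaining components of $g$.

For the tilted step, (9) gives $D+\|p\|\le Cs_j$. By (13), the first component of $g$ at $U_1$ equals

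$$(1-\theta_1)g_1-\theta_1e_1^Tp$$

up to an error of at most $C\varepsilon s_j$. These two terms cannot have opposite signs. For small $\varepsilon$, this fact and (12) give

$$b_1\ge s_j/C,\qquad h_1\le C_1b_1, \tag{23}$$

with a constant $C_1\ge1$ independent of $\varepsilon$, $\Omega$ and $r$.

Let $a=\min\{|\theta_i|:\theta_i<0\}$. For an untilted step from a point $U_k$ within $r$ of $U^*$, Lemma 2.3 gives

$$b_{k+1}\ge(1+a)b_k-C\varepsilon(b_k+h_k),\qquad h_{k+1}\le h_k+C\varepsilon(b_k+h_k).$$

Fix $\varepsilon$ so small that $C\varepsilon(1+C_1)\le a/2$. If $h_k\le C_1b_k$, it follows that

$$b_{k+1}\ge(1+a/2)b_k,\qquad h_{k+1}\le(C_1+a/2)b_k\le C_1b_{k+1}. \tag{24}$$

By (23) and induction, (24) holds as long as the iterates remain in the ball of radius $r$. By (12), $D_k$ is then comparable to $b_k$, and in particular $D_k\ge s_j/C$. Take $\Omega$ large enough that $1+\Omega$ also exceeds this constant $C$. The test in Step 4 then cannot end the round inside the ball.

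Since $g$ is bounded on the ball and $b_k$ grows geometrically, there is a first $k$ for which $U_{k+1}$ lies outside. For this $k$,

$$\frac r2\le\sum_{l=1}^k\|d_l\|\le C\sum_{l=1}^kb_l\le Cb_k\le CD_k.$$

Step $k$ thus decreases $\Phi_t$ by at least $\delta=\sigma(r/2C)^2$. Theorem 2.2 accounts for the other steps of the round, and (22) follows. ■

We can now prove the main result.

**Theorem 2.5:** Suppose that the data are twice continuously differentiable and $J$ is bounded below. For every $U^0$, the following statements hold with probability one.

**(a)** If $\rho$ is eventually constant, every limit point $U^*$ of $(U^j)$ is a KKT point of (1). If the rank condition holds at $U^*$, then every KKT multiplier $\mu$ satisfies

$$e^T\Big(\nabla^2J(U^*)+\sum_{i=1}^m\mu_i\nabla^2c_i(U^*)\Big)e\ge0\qquad\text{for all }e\in T(U^*). \tag{25}$$

**(b)** If $\rho\to\infty$, all limit points of $(U^j)$ have the same constraint violation. Each is stationary for $V$, and none is a saddle of $V$. If they are feasible, the error bound fails at every limit point of the major iterates at which $\rho$ is doubled.

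In particular, suppose that the error bound holds at every feasible point and that every infeasible stationary point of $V$ is a saddle of $V$. Then, almost surely, (a) applies whenever $(U^j)$ is bounded.

*Proof:* We use Lévy's extension of the Borel-Cantelli lemma [21, Theorem 12.15]. It states that, for events $\mathcal E_j\in\mathcal F_{j+1}$ adapted to a filtration, almost surely infinitely many $\mathcal E_j$ occur if and only if $\sum_j\Pr(\mathcal E_j\mid\mathcal F_j)=\infty$.

Let $\mathcal F_j$ be generated by the draws before round $j$. It determines $(U^j,t_j)$. Fix a neighborhood $\mathcal O$ from Lemma 2.4, and let $\mathcal E_j$ be the event (22). Since $\Phi^j$ converges, only finitely many $\mathcal E_j$ occur. Lévy's lemma then shows that, almost surely, $(U^j,t_j)$ visits $\mathcal O$ finitely often.

By the Lindelöf property, countably many such neighborhoods cover all the bad pairs. Put $t_\infty=\lim t_j$. Almost surely, therefore, every limit point of $(U^j)$ is stationary for $\Phi_{t_\infty}$ and is not a saddle of it.

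Consider (a), where $t_\infty>0$. Along a subsequence converging to $U^*$, Lemma 2.1 gives $d^\circ\to0$, and hence $\xi^\circ\to V(U^*)$. Eventually $\xi^\circ\le\rho\|d^\circ\|$. Thus $U^*$ is feasible and is a KKT point.

Under the rank condition, (25) holds for $\mu=\lambda/t_\infty$, because $U^*$ is not a saddle. For any other multiplier $\mu$, we have

$$P(U)\nabla J=P(U)\nabla(J+\mu^Tc)$$

near $U^*$, with $P$ defined as before. Differentiating at $U^*$ shows that the form in (25) is independent of $\mu$ on $T(U^*)$. This proves (a).

In (b), $t_\infty=0$, and every limit point satisfies $V(U^*)=\lim\Phi^j$. Only the claim about the error bound remains.

Suppose that $U^j\to U^*$ along rounds in which $\rho$ is doubled, and that $U^*$ is feasible. Along this subsequence, $\xi^\circ>0$ and $\|d^\circ\|=o(\xi^\circ)$. Also $d^\circ\to0$ by Lemma 2.1. The multipliers of Step 1 therefore satisfy

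$$\sum_i\lambda_i\nabla c_i(U^j)\to0,\qquad\sum_i\lambda_ic_i(U^j)=(1+o(1))\xi^\circ,$$

and $V(U^j)=(1+o(1))\xi^\circ$.

If the error bound held, there would be feasible points $\widehat U^j$ with $\|\widehat U^j-U^j\|\le\kappa V(U^j)$. Taylor's formula would then give

$$0\ge\sum_i\lambda_ic_i(\widehat U^j)=(1+o(1))\xi^\circ>0,$$

which is a contradiction. The last assertion of the theorem follows directly from (b). ■

Part (a) dispenses with the consistency hypothesis of [1, Theorem 2.3] and adds the second-order condition (25). Part (b) covers the runs with unbounded penalty, which that theorem excludes. In exchange, we use randomization, one more derivative of the data and a lower bound on the cost. No convergence rate is claimed. Three remarks explain the form of the result.

*Remark 1 (random initialization is not enough).* Take $N=1$ and $J=\frac12(u_1^2-u_2^2)$, with the constraints $u_1\pm u_2\le1$. Run the algorithm of [1] with control weight $\operatorname{diag}(3,1)$, $\epsilon_0=1$ and a sufficiently large penalty. Unit steps are accepted. Every start with $2u_1-3>2|u_2|$ is mapped to the vertex $(1,0)$. The later iterates are $((2/3)^k,0)$, and they converge to the interior saddle at the origin. The cost can be changed outside a bounded set to make it bounded below.

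*Remark 2 (the subspace in (25) cannot be replaced by the critical cone).* Take $N=1$ and

$$J=u_1^4+u_1u_2-u_2^2+u_2^4,\qquad u_2\ge0.$$

Run our algorithm from $(\frac14,0)$ with $H_0=0$ and $\rho=\epsilon_0=1$. At $(u_1,0)$ the untilted multiplier is $u_1$, while the tilt has norm $\sigma u_1^3$. Hence $u_2$ stays zero, and $u_1$ decreases while remaining positive. The iterates converge almost surely to the origin, where the critical direction $(0,1)$ has negative curvature. See [22] for the same phenomenon in projected gradient descent.

*Remark 3 (some rank assumption is needed).* Without one, (25) can fail for every multiplier at a local minimizer, even under the Mangasarian-Fromovitz condition [16], [23].

## III. Analytic Example: Nonholonomic Integrator

Identify $\mathbb R^2$ with $\mathbb C$, and consider the system

$$x(n+1)=x(n)+u(n),\qquad w(n+1)=w(n)+\operatorname{Im}\big(\overline{x(n)}\,u(n)\big),$$

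with $x(0)=0$ and $w(0)=0$. The task is to reach $x(N)=0$ and $w(N)=1$ with least effort $J=\frac12\|U\|^2$.

At the natural initial guess $U=0$, the gradient of $w(N)$ vanishes. The algorithm of [1] then returns the zero step and never leaves this infeasible point.

**Proposition 3.1:** Let $N\ge3$ be odd. For every $U^0$, including $U^0=0$, the following hold almost surely. The penalty parameter is eventually constant, the major iterates are bounded, and all their limit points are global minimizers.

*Proof:* Write $w(N)=\frac12U^T\Gamma U$ with $\Gamma$ symmetric. Let $Z=\{U:\sum_nu(n)=0\}$, let $P_Z$ be the orthogonal projector onto $Z$, and let $\Gamma_Z=P_Z\Gamma|_Z$.

On $Z$, the value $w(N)$ is twice the signed area of a closed polygon. It is a Hermitian form that is invariant under cyclic shifts, so the Fourier modes $u(n)=e^{2\pi\mathrm ikn/N}$ diagonalize it. Direct substitution shows that the eigenvalues of $\Gamma_Z$ are

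$$\cot(\pi k/N),\qquad k=1,\dots,N-1.$$

For odd $N$, the operator $\Gamma_Z$ is therefore invertible and indefinite.

*Feasible points are regular.* At a feasible point, $U\in Z$ and $U^T\Gamma U=2$. Hence the gradients of the three terminal equations are linearly independent. This gives both the rank condition and the error bound.

*Infeasible stationary points of $V$ are saddles.* At such a point, at most one inequality of each pair belongs to $\mathcal A$. The gradients of $\operatorname{Re}x(N)$ and $\operatorname{Im}x(N)$ are independent, so a constraint on $w(N)$ has a positive multiplier.

Up to scaling, the multiplier is then the only linear dependence among the active gradients. Its entries sum to one, so these gradients are affinely independent, and the rank condition holds. All of them vanish on $Z$, so $Z\subset T(U)$. The Hessian in the definition of a saddle is a nonzero multiple of $\Gamma$, which is indefinite on $Z$.

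*The iterates at which $\rho$ is doubled are bounded.* At these iterates, let $t$ be the value used in the subproblem of Step 1. By Theorem 2.2, $\Phi_t(U)$ is bounded. By (8),

$$\xi^\circ\le V+t^2\|U\|^2/4\le\Phi_t(U).$$

The doubling test then gives $\|d^\circ\|=O(t)$. Projecting (7) onto $Z$ yields

$$P_Z(tU+\nu\Gamma U)=O(t)$$

for a scalar $\nu$ that depends on the iterate.

Suppose that $\|U\|\to\infty$ and $U/\|U\|\to e$ along a subsequence. Since $V$ is bounded, $e\in Z$ and $e^T\Gamma e=0$. Divide the last equation by $(t+|\nu|)\|U\|$ and pass to a further subsequence. This gives

$$(a_1I+a_2\Gamma_Z)e=0,\qquad a_1+|a_2|=1.$$

Multiplying by $e^T$ shows that $a_1=0$. Then $\Gamma_Ze=0$, which is a contradiction.

*Conclusion.* These three facts exclude case (b) of Theorem 2.5. Hence $\rho$ is eventually constant, and the boundedness of $\Phi^j$ bounds $U^j$.

By case (a), every limit point $U^*$ is a KKT point that satisfies (25). The KKT conditions make $U^*$ an eigenvector of $\Gamma_Z$ with eigenvalue $\cot(\pi k/N)>0$. If $k\ne1$, a unit eigenvector of the first mode lies in $T(U^*)$. On that vector, the form in (25) equals

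$$1-\cot(\pi/N)\tan(\pi k/N)<0.$$

Therefore $k=1$, which gives the largest eigenvalue. The limit point traces a regular $N$-gon and attains the minimum cost $\tan(\pi/N)$. ■
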